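\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Ah}{\hat{\mathbf{A}}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
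\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\ut}{\tilde{\mathbf{u}}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}

\title{Finite Sample Identification of Bilinear Dynamical Systems by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sattar, Oymak and Ozay showed that least squares learns a marginally
mean-square stable bilinear system from one trajectory. We give a short
proof from first principles. A large estimation error forces a random
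quadratic function to vanish away from the origin, and averaging the
exponential of this function shows that such a zero is unlikely. The
argument needs no small-ball condition, no covering, no self-normalized
bound and no lower bound on the Gram matrix. The original statement
needs one correction: its logarithmic term is added to the dimension,
whereas its proof multiplies the two. We prove the product form, with
explicit constants and a slightly smaller logarithm. A separate example
shows that the additive form is false with dimension-free constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a bilinear system the input multiplies the state. Such models are
classical in engineering and biology \cite{mohler}, and they also arise
as Koopman lifts of control-affine dynamics \cite{bruder}. Sattar, Oymak
and Ozay \cite{soo} bounded the spectral-norm error of least squares for
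these systems from a single trajectory, without assuming that the
trajectory mixes. This paper gives an elementary proof of their
guarantee.

The proof in \cite{soo} verifies a martingale small-ball condition
through the Paley--Zygmund inequality. It then invokes
\cite[Theorem~2.4]{simchowitz}, which contains the concentration and
covering arguments. The other standard route goes back to
\cite{laiwei}. It bounds the smallest eigenvalue of the Gram matrix from
below and a self-normalized martingale from above
\cite{abbasi,sarkar,tutorial}. The recent tutorial on bilinear systems
\cite{bilineartutorial} is organized around this split. The
self-normalized term can be handled without a covering in Frobenius
norm, at the price of a factor of the state dimension \cite{simpson}.
For linear systems, Ziemann \cite{ziemannshort}, building on
\cite{zhang}, avoids the eigenvalue bound altogether. His result is a
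weighted Frobenius bound in expectation, which covers finite model
classes and extends by discretization under stability.

Our tools have precedents. The quadratic function that we study is an
offset process in the sense of \cite{liang,zsm}, and one-step Laplace
bounds like the one we use appear in \cite{ziemannnote,tutorial}.
Replacing a net by an average is the PAC-Bayesian method. It was applied
to Gram matrices in \cite{oliveira,mourtada}, and to operator norms, by
perturbing both test vectors, in \cite{catoni}. Closest to our averaging
step is \cite{ziemannbernstein}, which uses uniform distributions on
nested ellipsoids to bound the self-normalized term, given a lower bound
on the regularized Gram matrix. What we add is to average the normal
equations themselves over a shell. This treats invertibility, excitation
and noise in one step.

The paper has two contributions. (i) For state dimension $n$, input
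dimension $m$ and trajectory length $T$, we prove the error bound
$24\sqrt{T_\delta/T}$, where $T_\delta$ is $n(m+1)$ times a logarithm.
The proof uses scalar Gaussian integrals and the inequalities of
Cauchy--Schwarz, Jensen and Markov. (ii) Theorem~2 of \cite{soo} is
printed with $n(m+1)$ \emph{plus} a logarithm, because a factor
$n(m+1)$ is lost when a log-determinant is evaluated. We do not prove
that form with absolute constants: Section~\ref{sec:example} shows that
it is false, and that our $T_\delta$ cannot be improved in general by
more than a power of $\log n$. The proof of (i) does not depend on that
section.

\section{Preliminaries and Problem Setup}

\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a
vector and the spectral norm of a matrix, $\rho(\cdot)$ for the spectral
radius, $\vc(\cdot)$ for vectorization and $\otimes$ for the Kronecker
product. The $i$-th entry of $\vb$ is $\vb[i]$, and the volume of a set
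$K$ is $|K|$.

\subsection{Bilinear Dynamical Systems}

The state $\xb_t\in\R^n$ is driven by inputs $\ub_t\in\R^m$ and noises
$\wb_t\in\R^n$ through
\begin{equation}\label{eq:system}
\xb_{t+1}=\Ab_0\xb_t+\sum_{k=1}^m\ub_t[k]\Ab_k\xb_t+\wb_{t+1}.
\end{equation}
Our two assumptions are those of \cite{soo}, with the independence used
there written out.

\begin{assumption}\label{as:noise}
The initial state, the inputs $\ub_t\sim\Nc(0,\sigma_\ub^2\Ib_m)$ and
the noises $\wb_t\sim\Nc(0,\sigma_\wb^2\Ib_n)$ are mutually independent,
with $\sigma_\ub,\sigma_\wb>0$ and $\E\|\xb_0\|^2<\infty$.
\end{assumption}

Put $d:=n(m+1)$, $\ut_t:=[1~~\sigma_\ub^{-1}\ub_t^\top]^\top$ and
\[
\xt_t:=\ut_t\otimes\xb_t,\qquad
\Ab_\star:=[\Ab_0~~\sigma_\ub\Ab_1~\cdots~\sigma_\ub\Ab_m],
\]
so that $\xt_t\in\R^d$ and $\xb_{t+1}=\Ab_\star\xt_t+\wb_{t+1}$. Let
\[
\Vb:=\sum_{t=1}^T\xt_t\xt_t^\top,\qquad
\vS:=\sum_{t=1}^T\xt_t\wb_{t+1}^\top .
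\]
The least-squares estimator
$\Ah=[\Ah_0~~\sigma_\ub\Ah_1~\cdots~\sigma_\ub\Ah_m]$ minimizes
$\sum_{t=1}^T\|\xb_{t+1}-\Ab\xt_t\|^2$ over $\Ab\in\R^{n\times d}$; this
is Algorithm~1 of \cite{soo}. If $\Vb$ is invertible, the minimizer is
unique and
\begin{equation}\label{eq:error}
(\Ah-\Ab_\star)^\top=\Vb^{-1}\vS .
\end{equation}

\subsection{Mean-square stability}

The second moments of \eqref{eq:system} evolve under the matrix
\cite{kubrusly}
\[
\At:=\Ab_0\otimes\Ab_0+\sigma_\ub^2\sum_{k=1}^m\Ab_k\otimes\Ab_k .
\]

\begin{assumption}\label{as:mss}
Marginal mean-square stability holds: $\rho(\At)\le1$.
\end{assumption}

Let $C_{\At}$ be any number with $\|\At^t\|\le C_{\At}$ for
$0\le t\le T$. The constant in \cite{soo} satisfies
$\|\At^t\|\le C_{\At}\,\rho(\At)^t$, so it qualifies under
Assumption~\ref{as:mss}. The only role of this assumption is to ensure
that $C_{\At}$ can be taken at most polynomial in $T$. The following
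routine estimate is also in \cite{soo}; we prove it in
Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{as:noise}, for $1\le t\le T$,
\[
\E\|\xt_t\|^2\le\bar\Gamma:=
C_{\At}\big(\sqrt n\,\E\|\xb_0\|^2+\sigma_\wb^2nT\big)(m+1).
\]
\end{lemma}

Note that $\bar\Gamma\ge\sigma_\wb^2d$, since $C_{\At}\ge1$.

\section{Bilinear System Identification}\label{sec:main}

We test the normal equations against two vectors $\vb\in\R^d$ and
$\bb\in\R^n$ by setting
\[
F(\vb,\bb):=\sigma_\wb^{-2}\,\vb^\top(\vS\bb-\Vb\vb).
\]
By \eqref{eq:error}, $F$ vanishes when $\vb=(\Ah-\Ab_\star)^\top\bb$. At
a fixed pair, on the other hand, $F$ tends to be very negative.

\begin{theorem}[Exponential moment]\label{thm:moment}
Under Assumption~\ref{as:noise}, for fixed vectors with $\|\vb\|\le1/3$
and $\|\bb\|\le1$,
\[
\E e^{F(\vb,\bb)/2}\le e^{-T\|\vb\|^2/8}.
\]
\end{theorem}

Integrating this inequality gives the main result.

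\begin{theorem}[Bilinear system identification]\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:mss} hold, let
$\delta\in(0,1)$, and suppose that $T\ge3000\,T_\delta$, where
\[
T_\delta:=d\,\log\frac{12\bar\Gamma}{\sigma_\wb^2\,d\,\delta}.
\]
With probability at least $1-\delta$, the matrix $\Vb$ is invertible and
\[
\|\Ah-\Ab_\star\|\le24\sqrt{T_\delta/T}.
\]
On this event the same bound holds for $\|\Ah_0-\Ab_0\|$ and for each
$\sigma_\ub\|\Ah_k-\Ab_k\|$, $1\le k\le m$.
\end{theorem}

Theorem~2 of \cite{soo} has the same form, with unspecified constants
and with $T_\delta$ replaced by
\begin{equation}\label{eq:printed}
T_\delta^{+}:=d+\log\frac{12\bar\Gamma}{\sigma_\wb^2\delta}
+\log\frac3\delta .
\end{equation}
In the last step of its proof, the middle term stands for the
log-determinant in \cite[Theorem~2.4]{simchowitz}, which is
\[
\log\det\Big(\frac{12\bar\Gamma}{\sigma_\wb^2\delta}\,\Ib_d\Big)
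=d\,\log\frac{12\bar\Gamma}{\sigma_\wb^2\delta}\ \ge\ T_\delta .
\]
Theorem~\ref{thm:main} therefore contains the full bound that the
argument of \cite{soo} establishes. Since $T_\delta\le d\,T_\delta^+$,
it also gives the printed statement if the constants may depend on $n$
and $m$. If they may not, the printed statement is false by
Theorem~\ref{thm:example} below.

As in \cite{soo}, the case $\rho(\At)=1$ is included and no mixing time
appears. The proof works for any
$\bar\Gamma\ge\sigma_\wb^2d$ that bounds $\E\|\xt_t\|^2$ for
$1\le t\le T$. When $\rho(\At)<1$, identity \eqref{eq:recursion} below
provides such a bound independent of $T$, and the rate then has no
$\log T$ factor.

In the next two proofs we take $\sigma_\wb=1$. Nothing is lost, because
dividing all states and noises by $\sigma_\wb$ leaves $\Ah$, $F$ and
$T_\delta$ unchanged.

\subsection{Proof of Theorem~\ref{thm:moment}}

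\begin{proof}
Let $\Fc_t$ be generated by $\xb_0$ and the inputs and noises up to time
$t$. Then $Z_t:=\vb^\top\xt_t$ is $\Fc_t$-measurable and
$F=\sum_{t=1}^T(Z_t\bb^\top\wb_{t+1}-Z_t^2)$. By Cauchy--Schwarz,
\[
\big(\E e^{F/2}\big)^2\le
\E\Big[\prod_{t=1}^Te^{Z_t\bb^\top\wb_{t+1}-Z_t^2/2}\Big]\,
\E\Big[\prod_{t=1}^Te^{-Z_t^2/2}\Big].
\]

\emph{(a) First product:} Given $\Fc_t$, its $t$-th factor has mean
$e^{(\|\bb\|^2-1)Z_t^2/2}\le1$. By the tower rule, its expectation is at
most $1$.

\emph{(b) Second product:} Split $\vb$ into blocks
$\vb_0,\dots,\vb_m\in\R^n$. Fix $t$ and write $Z_t=\ab^\top\xb_t$, where
$\ab:=\vb_0+\sigma_\ub^{-1}\sum_{k=1}^m\ub_t[k]\vb_k$. Given
$\Fc_{t-1}$ and $\ub_t$, the variable $Z_t$ is Gaussian with some mean
$\alpha$ and variance $s:=\|\ab\|^2$. Hence
\[
\E\big[e^{-Z_t^2/2}\,\big|\,\Fc_{t-1},\ub_t\big]
=\frac{e^{-\alpha^2/(2+2s)}}{\sqrt{1+s}}
\le1-\frac s2+\frac{3s^2}8,
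\]
by Taylor's formula for $(1+s)^{-1/2}$ on $s\ge0$. The variable $s$ is
independent of $\Fc_{t-1}$ and has mean $\|\vb\|^2$. Each $\ab[i]$ is
Gaussian, so $\E\ab[i]^4\le3(\E\ab[i]^2)^2$ whatever its mean. Applying
Cauchy--Schwarz to each term of $s^2=\sum_{i,j}\ab[i]^2\ab[j]^2$ gives
$\E s^2\le3\|\vb\|^4$. Since $\|\vb\|\le1/3$,
\[
\E\big[e^{-Z_t^2/2}\,\big|\,\Fc_{t-1}\big]
\le1-\frac{\|\vb\|^2}2+\frac{9\|\vb\|^4}8\le e^{-\|\vb\|^2/4}.
\]
By the tower rule, the second product has expectation at most
$e^{-T\|\vb\|^2/4}$. Taking square roots proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Set
\[
\kappa:=\frac{\bar\Gamma}{d\delta}\ge\frac1\delta,\quad
\eps:=6\sqrt{\frac{T_\delta}T}\le\frac19,\quad
r:=\frac{\eps}{4\sqrt\kappa}\le\eps .
\]
Let $\Ec$ be the event that $\Vb$ is singular or
$\|\Vb^{-1}\vS\|>4\eps$. By \eqref{eq:error}, we must show that
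$\P(\Ec)\le\delta$. Lemma~\ref{lem:moment} gives
$\E\tr\Vb\le T\bar\Gamma$, so by Markov's inequality the event
$\Gc:=\{\tr\Vb\le2Td\kappa\}$ fails with probability at most $\delta/2$.

\emph{(a) Failure produces a zero of $F$:} On $\Ec$ there are vectors
with
\[
\Vb\bar\vb=\vS\bar\bb,\qquad\|\bar\vb\|=2\eps,\qquad\|\bar\bb\|\le1/2 .
\]
Indeed, if $\Vb$ is singular, take $\bar\vb$ in its kernel and
$\bar\bb=0$. Otherwise take for $\bar\bb$ a suitable multiple of a top
right singular vector of $\Vb^{-1}\vS$, and put
$\bar\vb=\Vb^{-1}\vS\bar\bb$. In both cases $F(\bar\vb,\bar\bb)=0$.

\emph{(b) Averaging around the zero:} The product of balls
\[
K_0:=\{(\vb,\bb):\|\vb-\bar\vb\|\le r,\ \|\bb-\bar\bb\|\le1/2\}
\]
has a deterministic volume and lies in the deterministic set
\[
K:=\{(\vb,\bb):\eps\le\|\vb\|\le3\eps,\ \|\bb\|\le1\}.
\]
Fix an outcome in $\Ec\cap\Gc$ and draw $(\vb,\bb)$ uniformly from
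$K_0$. The displacements $\hb:=\vb-\bar\vb$ and $\bb-\bar\bb$ are
independent and centered. The average of $F$ thus equals
$F(\bar\vb,\bar\bb)=0$ minus the average of $\hb^\top\Vb\hb$. By
rotational symmetry, the latter is at most
$r^2\tr(\Vb)/d\le T\eps^2/8$. Jensen's inequality on $K_0$ now gives
\begin{equation}\label{eq:lower}
\int_Ke^{F/2}\ \ge\ |K_0|\,e^{-T\eps^2/16}\qquad\text{on }\Ec\cap\Gc .
\end{equation}

\emph{(c) Taking expectations:} By Theorem~\ref{thm:moment} and
Tonelli's theorem, the integral in \eqref{eq:lower} has expectation at
most $|K|e^{-T\eps^2/8}$. Moreover,
$|K|/|K_0|\le(3\eps/r)^d2^n\le(24\sqrt\kappa)^d$ and
$T\eps^2/16\ge2T_\delta=2d\log(12\kappa)$. By Markov's inequality,
\[
\P(\Ec\cap\Gc)\le\frac{|K|}{|K_0|}\,e^{-T\eps^2/16}
\le\Big(\frac{24\sqrt\kappa}{144\kappa^2}\Big)^d\le\frac\delta6 .
\]
Hence $\P(\Ec)\le\delta/6+\delta/2<\delta$. The bounds on the individual
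matrices follow because they are blocks of $\Ah-\Ab_\star$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{sec:lemma}

\begin{proof}
Let $\Sig_t:=\E[\xb_t\xb_t^\top]$. As $\xb_t$, $\ub_t$ and $\wb_{t+1}$
are independent,
\[
\Sig_{t+1}=\Ab_0\Sig_t\Ab_0^\top
+\sigma_\ub^2\sum_{k=1}^m\Ab_k\Sig_t\Ab_k^\top+\sigma_\wb^2\Ib_n .
\]
Vectorizing and iterating,
\begin{equation}\label{eq:recursion}
\vc(\Sig_t)=\At^t\vc(\Sig_0)
+\sigma_\wb^2\sum_{i=0}^{t-1}\At^i\vc(\Ib_n).
\end{equation}
Take the inner product with $\vc(\Ib_n)$, which has norm $\sqrt n$, and
use $\|\vc(\Sig_0)\|\le\tr\Sig_0$. This gives
$\tr\Sig_t\le C_{\At}(\sqrt n\,\E\|\xb_0\|^2+\sigma_\wb^2nt)$. Finally,
$\E\|\xt_t\|^2=\E\|\ut_t\|^2\,\E\|\xb_t\|^2=(m+1)\tr\Sig_t$.
\end{proof}

\section{A Counterexample to the Additive Form}\label{sec:example}

The proof of the main result is complete. This section explains why
$T_\delta$ cannot be replaced by the quantity $T_\delta^+$ in
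\eqref{eq:printed}.

\begin{theorem}[The additive form fails]\label{thm:example}
Let $N$ be a sufficiently large integer, $\ell:=\log N$, $T:=N^2$ and
$\delta:=e^{-2N\ell^6}$. There is a system satisfying
Assumptions~\ref{as:noise} and~\ref{as:mss}, with $n=2N+2$, $m=1$,
$\sigma_\ub=\sigma_\wb=1$ and $T_\delta^+=O(N\ell^6)$, for which
\[
\P\Big(\max_{k\in\{0,1\}}\|\Ah_k-\Ab_k\|\ge\frac1{20\ell}\Big)>\delta .
\]
\end{theorem}

Here $T/T_\delta^+\to\infty$, so the additive form would promise the
much smaller error $O(\ell^3/\sqrt N)$ with probability $1-\delta$.
Since $T_\delta=O(T\ell^6)$ in this example, even $T_\delta/\log^9n$
cannot replace $T_\delta$ in Theorem~\ref{thm:main}, whatever the
absolute constants.

The construction adapts the known failure of least squares for linear
systems with a repeated explosive root \cite{nielsen,phillips,sarkar}.
Our system is marginally mean-square stable, but one rare drift of the
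input makes $N$ pairs of equal modes explode together.

\begin{proof}
All estimates below are for large $N$.

\emph{(a) The system:} Let $M:=e^{2N\ell^3}$ and $L:=M^3$. Let $\Rb$ be
the cyclic shift of $\R^N$, $\eb_1$ the first basis vector, and
$g_t:=\sqrt{1-1/N}+u_t/\sqrt N$. The state is
$\xb_t=(y_t,z_t,\pb_t,\qb_t)\in\R\times\R\times\R^N\times\R^N$, with
$\xb_0=(0,0,L\eb_1,0)$ and
\begin{align*}
y_{t+1}&=w^y_{t+1},\qquad z_{t+1}=w^z_{t+1},\\
\pb_{t+1}&=g_t\Rb\pb_t+\wb^p_{t+1},\\
\qb_{t+1}&=g_t\Rb(\qb_t+Ly_t\eb_1)+\wb^q_{t+1}.
\end{align*}
This reads $\xb_{t+1}=g_t\Bb\xb_t+\wb_{t+1}$ for a fixed matrix $\Bb$,
so $\Ab_0=\sqrt{1-1/N}\,\Bb$, $\Ab_1=\Bb/\sqrt N$ and
$\At=\Bb\otimes\Bb$. For $t\ge1$,
\[
\Bb^t(y,z,\pb,\qb)=\big(0,0,\Rb^t\pb,\Rb^t(\qb+Ly\eb_1)\big),
\]
and hence $\|\At^t\|=1+L^2$. Thus $\rho(\At)=1$, and $C_{\At}=1+L^2$ is
admissible both here and in \cite{soo}. It follows that
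$\log\bar\Gamma=O(N\ell^3)$ and $T_\delta^+=O(N\ell^6)$.

\emph{(b) A rare drift:} Put $\mu:=\ell^3/\sqrt N$, and let $\Uc$ be the
event that
\[
\Big|\sum_{j=s}^{t-1}(u_j-\mu)\Big|\le\ell\sqrt{t-s}
\quad\text{for all }0\le s<t\le T+1 .
\]
Let $\Q$ be the law under which $u_0,\dots,u_T$ are i.i.d.\
$\Nc(\mu,1)$. A union bound gives
$\Q(\Uc)\ge1-(T+2)^2e^{-\ell^2/2}\ge1/2$. By Cauchy--Schwarz,
\[
\Q(\Uc)^2\le\P(\Uc)\,\E\big[(d\Q/d\mathbb{P})^2\big]
=\P(\Uc)\,e^{(T+1)\mu^2}.
\]
Since $(T+1)\mu^2=(N+1/N)\ell^6$, we get $\P(\Uc)\ge5\delta$.

On $\Uc$ we have $|u_j|\le2\ell$, so $g_j>0$ and
$\log g_j=u_j/\sqrt N+O(\ell^2/N)$. Write $G_t:=g_0\cdots g_{t-1}$, with
$G_0=1$. For $0\le s\le t\le T$ and $\tau:=(t-s)/N\le N$,
\[
\log(G_t/G_s)=\tau\ell^3+O(\ell\sqrt\tau+\tau\ell^2).
\]
Consequently
\begin{equation}\label{eq:growth}
\frac1M\le\frac{G_t}{G_s}\le M,\qquad
\frac{G_t}{G_s}\ge e^{\ell^3/2}\ \text{ if }t-s\ge N .
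\end{equation}
Let $\Wc$ be the event that $\|(w^y_t,\wb^p_t,\wb^q_t)\|\le T$ for
$1\le t\le T$. It is independent of $\Uc$, and by Markov's inequality it
fails with probability at most $(2N+1)/T\le1/2$. Hence
$\P(\Uc\cap\Wc)>2\delta$.

\emph{(c) The design is nearly singular:} Work on $\Uc\cap\Wc$.
Unrolling the dynamics for $1\le t\le T$ gives
\begin{align*}
\pb_t&=LG_t\Rb^t\eb_1+\pb_t',\\
\qb_t&=L\sum_{s=1}^{t-1}\frac{G_t}{G_s}y_s\Rb^{t-s}\eb_1+\qb_t',
\end{align*}
where $\pb_t':=\sum_{s=1}^t(G_t/G_s)\Rb^{t-s}\wb_s^p$, and $\qb_t'$ is
defined likewise from $\wb^q$. Let
$\ph:=\sum_{s=1}^T(y_s/G_s)\Rb^s\eb_1$. By \eqref{eq:growth}, the
vectors $\ph$, $\pb_t'$ and $\qb_t'$ have norm at most $T^2M$. The inner
product of $\Rb^s\eb_1$ and $\Rb^t\eb_1$ is $1$ if $s\equiv t$ modulo
$N$, and $0$ otherwise. The terms with $s<t$ therefore cancel in
\begin{multline*}
\frac{\ph^\top\pb_t-\qb_t[1]}L-y_t\\
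=\sum_{\substack{t<s\le T\\ s\equiv t}}\frac{G_t}{G_s}y_s
+\frac{\ph^\top\pb_t'-\qb_t'[1]}L .
\end{multline*}
By \eqref{eq:growth}, the right side is at most
$T^2e^{-\ell^3/2}+2T^4/M\le1/N$ in absolute value.

Let $\Xt\in\R^{T\times d}$ have rows $\xt_t^\top$. Let $H\subset\R^T$ be
the span of its columns other than $(y_t)$, $(z_t)$ and $(u_tz_t)$.
Since $\ph$ does not depend on $t$ and $T=N^2$, we have shown that the
column $(y_t)$ is within distance $1$ of $H$.

\emph{(d) The error is large:} Almost surely $\Xt$ has full column rank,
because $\det\Vb$ is a nonzero polynomial in $(u_t,\xb_t)_{t=1}^T$, and
these variables have a joint density. Let $\cb$ be the projection of
$(y_t)$ onto $H^\perp$, scaled to unit length. It lies in the column
space of $\Xt$ and is a function of $(u,w^y,\wb^p,\wb^q)$ alone.

Let $\tht^\top$ be the $z$-row of $\Ah-\Ab_\star$. By \eqref{eq:error},
$\Xt\tht$ is the projection of $(z_{t+1})_{t=1}^T$ onto the column space
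of $\Xt$, so
\begin{equation}\label{eq:test}
\sum_{t=1}^T\cb[t]z_{t+1}=(\Xt^\top\cb)^\top\tht .
\end{equation}
Condition on a value of $(u,w^y,\wb^p,\wb^q)$ in $\Uc\cap\Wc$. The
variables $z_1,\dots,z_{T+1}$ remain i.i.d.\ $\Nc(0,1)$. The left side
of \eqref{eq:test} is then standard normal, and it exceeds $1/2$ in
absolute value with probability at least $0.6$. The only possibly
nonzero entries of $\Xt^\top\cb$ are $\sum_t\cb[t]y_t\in(0,1]$,
$\sum_t\cb[t]z_t$ and $\sum_t\cb[t]u_tz_t$. So $\|\Xt^\top\cb\|^2$ has
conditional mean at most $2+4\ell^2$, and $\|\Xt^\top\cb\|\le7\ell$ with
probability at least $0.9$.

Thus $\|\tht\|\ge1/(14\ell)$ with conditional probability at least
$1/2$, and so with probability greater than $\delta$. In that case one
of the two halves of $\tht$ has norm at least $1/(20\ell)$. These halves
are rows of $\Ah_0-\Ab_0$ and $\Ah_1-\Ab_1$.
\end{proof}

\section{Conclusions}

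The least-squares guarantee for marginally mean-square stable bilinear
systems follows from one exponential moment and one comparison of
volumes. The size of the states enters only through the expected trace
of the Gram matrix. The resulting sample size is $n(m+1)$ times a
logarithm, and this product cannot be replaced by a sum. Our
counterexample lets $\delta$ shrink with the dimension, so it does not
decide whether an additive bound holds at a fixed confidence level.

\end{document}
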